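# Memorization as Gradient Noise: Exact Learning Curves for $\ell_q$ Adversarial Training in Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a small attack and little regularization, adversarially trained kernel regression nearly interpolates its labels. This paper asks which part of the labels it learns, and which part it only memorizes, when the attack set is an $\ell_q$ ball with $2<q\le\infty$. We give an exact asymptotic answer for polynomial kernels of degree $k\geq 2$, Gaussian inputs in $\mathbb R^p$, and sample sizes whose exponent lies strictly between $k-1$ and $k$. The labels only need a bounded fourth moment. Memorizing a residual turns out to cost as much as adding white noise of an explicit variance to the gradient, and the estimator is governed by a deterministic convex problem. For sums of disjoint monomials of degree $k$ in $s$ variables, the noiseless ridgeless error is asymptotically $(1+(n/n_c)^{q/2})^{-2}$ with an explicit $n_c$. For $q=\infty$ it jumps from $1$ to $0$ at $n_c\sim(2/\pi)^{k-2}sp^{k-1}/k!$.

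## 1. Introduction

Adversarial training fits a model to the worst perturbation of each training input. Zhang and Li [1] studied it in a reproducing kernel Hilbert space (RKHS), on a fixed data set and with an attack size tending to zero. For the Euclidean ball they obtained a limiting formula that is linear in the labels and has the same form as the one for noise augmentation. For other attack sets they gave an optimization problem without a closed form, and they expected the agreement with augmentation to fail [1, Sections 3.2–3.3].

That problem selects an interpolant whose gradients at the data are small in the dual norm of the attack. An interpolant can fit a component of the labels by learning it, or by memorizing it with a function that is negligible at new inputs. Both choices create gradient. We ask: *what does memorization cost under an $\ell_q$ attack, and what is learned as a result?* Our contributions are:

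- A limiting formula for the adversarial estimator and its training loss, for every $2<q\le\infty$, with no sparsity or model assumption on the labels (Theorem 1).
- A learning threshold at the fractional power $n\asymp p^{k-1+2/q}$ for a fixed target and $q<\infty$ (Theorem 2).
- Closed-form learning curves, including an all-or-nothing transition with its exact constant for $q=\infty$. They show that regularization can either repair overfitting or destroy learning, depending on the degree of the target (Theorem 3).

To our knowledge, these are the first exact asymptotics for adversarial training of a nonlinear kernel against non-Euclidean input attacks.

### 1.1. Existing works

**Adversarial training as a gradient penalty.** To first order, input noise acts as a quadratic gradient penalty [2], and an attack acts as a dual-norm gradient penalty [3]. Yadav et al. [4] use such a linearization to train kernel classifiers. Ribeiro et al. [5] instead move the attack to feature space. The closest work is [1], whose quadratic-kernel example has $n\le p$ and a Euclidean attack.

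**Linear models and exact asymptotics.** In overparameterized linear regression, small attacks give the interpolant of minimum dual norm [6]. Donhauser et al. [7] find the order of the error of minimum $\ell_r$-norm interpolation for $1<r<2$ and a sparse target. Exact asymptotics for Euclidean attacks are known for linear regression [8] and random features [9] when $n\asymp p$. These analyses use Gaussian comparison inequalities, which do not apply directly here: our features are not Gaussian, and our penalty depends on the sample.

**Kernels in high dimension.** For $p^{k-1}\ll n\ll p^k$, standard kernel regression on the sphere learns only degrees below $k$ [10]. We borrow from this literature the idea of splitting an interpolant into a predictive part and a memorizing part [11]. Derivative penalties [12] and reweighted kernels [13] have been designed to select variables, and methods built for sparsity can need fewer samples than adversarial training. Our aim is to determine what adversarial training itself does.

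### 1.2. Outline of the paper

Section 2 describes the setting and Section 3 states the limiting formula. Section 4 solves it in special cases, Section 5 concludes, and Section 6 contains the proofs.

## 2. Background

Fix $k\ge2$ and $2<q\le\infty$, and define $r\in[1,2)$ by $1/r+1/q=1$. Let $\mathcal H$ be the RKHS of
$$K(\mathbf x,\mathbf x')=\sum_{d=0}^k a_d\,(\mathbf x^T\mathbf x'/p)^d,$$
with fixed $a_d>0$ and $a_k=1$. As a set, $\mathcal H$ is the space $\mathcal P_k$ of polynomials of degree at most $k$. Given i.i.d. copies $(\mathbf x_i,y_i)_{i\le n}$ of $(\mathbf x,y)$, the adversarial estimator $\hat f$ is any minimizer of
$$\mathcal L(f)=\frac1n\sum_{i=1}^n\max_{|\delta|_q\le\epsilon}\big(y_i-f(\mathbf x_i+\delta)\big)^2+\lambda\|f\|_{\mathcal H}^2 ,$$
where $\epsilon>0$. With $Z\sim N(0,1)$, put
$$N=\binom pk,\qquad \nu=(\mathbb E|Z|^r)^{1/r},\qquad \omega=\sqrt{\frac{kn}{pN}},\qquad \kappa=\nu\,p^{1/r}\omega .$$
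Thus $\kappa^2\sim\nu^2k\,k!\;n/p^{k-1+2/q}$. We let $p\to\infty$ under the following assumptions, where $C_0$ and $\eta\in(0,1/2)$ are fixed.

- **(A1)** $\mathbf x\sim N(0,I_p)$ and $\mathbb Ey^4\le C_0$. The law of $y$ given $\mathbf x$ is otherwise arbitrary and may depend on $p$.
- **(A2)** $p^{k-1+\eta}\le n\le p^{k-\eta}$.
- **(A3)** The Euclidean radius $\bar\epsilon=\epsilon p^{1/2-1/q}$ of the attack set tends to zero, and $\lambda=\tau\epsilon^2\kappa^2/n$ with $0\le\tau\le C_0$.

**Notations.** We write $|\cdot|_r$ for vector norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(N(0,I_p))$. The sample mean is $P_n$, and $\|u\|_n^2=P_nu^2$; both also apply to vectors in $\mathbb R^n$. The orthonormal Hermite polynomials are $H_J$, $J\in\mathbb N^p$. Those of degree $d$ span the $d$-th *chaos*, and $f_{[d]}$ is the projection of $f$ onto it.

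Let $f^*$ be the $L^2$ projection of $y$ onto $\mathcal P_k$, and let $\sigma^2=\mathbb E(y-f^*(\mathbf x))^2$. Set
$$\mathrm{MSE}(f)=\|f-f^*\|^2,\qquad e(f)^2=\mathbb E(y-f(\mathbf x))^2=\sigma^2+\mathrm{MSE}(f),$$
$$R(f)^2=\mathbb E|\nabla f(\mathbf x)|_r^2,\qquad R_n(f)^2=P_n|\nabla f|_r^2 .$$
Constants $C,c>0$ do not depend on $p$, and limits of random quantities are in probability.

## 3. Main result

### 3.1. Limiting formula for the adversarial estimator

The estimator is described by the deterministic convex function
$$F(g)=\mathbb E\Big[\Big(\frac{|\nabla g(\mathbf x)|_r^r}{\kappa^r}+e(g)^r\Big)^{2/r}\Big]+\tau\Big(e(g)^2+\frac Nn\|g_{[k]}\|^2\Big),\qquad g\in\mathcal P_k. \tag{3.1}$$
Here $g$ is the part that is learned. Its residual has size $e(g)$ and is memorized. This acts like independent $N(0,\omega^2e(g)^2)$ noise in each coordinate of the gradient, and such noise has $\ell_r$ norm close to $\kappa e(g)$. So $\kappa$ is the cost of memorizing a residual of unit size.

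**Theorem 1** (Limiting formula). *Assume (A1)–(A3).*

*(a) We have $\mathcal L(\hat f)/(\epsilon\kappa)^2-\min F\to0$, and there is a random $\hat g\in\mathcal P_k$ such that*
$$\|\hat f-\hat g\|\to0\qquad\text{and}\qquad F(\hat g)-\min F\to0 .$$

*(b) Suppose that $q<\infty$, or that $\sigma$ is bounded away from zero. Then $F$ has a unique minimizer $g_*$, and $\|\hat f-g_*\|\to0$. In particular, $\mathrm{MSE}(\hat f)-\mathrm{MSE}(g_*)\to0$.*

**Outline of the proof.** For the upper bound on $\mathcal L(\hat f)$, we add an explicit memorizing polynomial to a near-minimizer of $F$. For the lower bound, we let $\hat g$ be the conditional expectation of $\hat f$ given its influential coordinates. We then test $\hat f-\hat g$ against the polynomial that memorizes the residual of $\hat g$.

The difficulty is that this residual depends on the whole sample. Lemma 2 overcomes it by showing that the memorizing polynomials of *all* bounded residuals have nearly Gaussian gradients, simultaneously. Lemma 3 turns this into a lower bound with the exact constant $\nu$.

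### 3.2. Discussion

**The training loss predicts sensitivity.** When $\lambda=0$, the proof also gives $R(\hat f)^2/\kappa^2-\min F\to0$. The memorizing part of $\hat f$ vanishes in $L^2$, but it still contributes to the gradient at new inputs.

**The exceptional case.** When $q=\infty$ and $\sigma=0$, the function $F$ can be almost flat along a segment. This is the source of the discontinuous transition in Theorem 3. Part (a) still determines the limit on both sides of that transition.

## 4. Special cases

### 4.1. The two ends of the learning curve

**Theorem 2.** *Assume (A1)–(A3) and $\lambda=0$. If $\kappa\to0$, then $\|\hat f-\mathbb Ey\|\to0$. If $R(f^*)/\kappa\to0$, then $\mathrm{MSE}(\hat f)\to0$.*

Suppose that $f^*$ is a fixed nonconstant polynomial and $q<\infty$. Within the range (A2), the estimator is asymptotically constant for $n\ll p^{k-1+2/q}$. It is consistent for $n\gg p^{k-1+2/q}$, even though its training error on noisy labels tends to zero. Theorem 1(b) describes the transition.

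### 4.2. Sums of disjoint monomials

Let $\ell\in\{1,k\}$. Split $s$ of the coordinates into disjoint blocks $A_1,\dots,A_{s/\ell}$ of size $\ell$, and write $x_A=\prod_{j\in A}x_j$. Consider
$$f^*=\sqrt{\ell/s}\,\sum_t x_{A_t},\qquad y=f^*(\mathbf x)+\sigma\xi,\qquad n_c=\frac{\ell}{k}\,\nu^{2\ell-4}\Big(\frac sp\Big)^{1-2/q}\binom pk ,$$
where $\xi\sim N(0,1)$ is independent of $\mathbf x$. Since $\|f^*\|=1$, the zero function has error $1$.

**Theorem 3** (Exact learning curves). *Assume (A2) and (A3), with $\sigma$ and $\tau$ fixed, $s\to\infty$, and $n/n_c\to\alpha\in(0,\infty)$.*

*(a) If $\lambda=0$, then*
$$\mathrm{MSE}(\hat f)\to\begin{cases}(1+\alpha^{q/2})^{-2}, & q<\infty,\ \sigma=0,\\ 1, & q=\infty,\ \alpha<1+\sigma^2,\\ \sigma^2/(\alpha-1), & q=\infty,\ \alpha>1+\sigma^2.\end{cases}$$

*(b) Let $\tau>0$. If $\ell=k$, then $\mathrm{MSE}(\hat f)\to1$. If $\ell=1$, $q=\infty$, $\sigma=0$ and $\alpha<1$, then*
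$$\mathrm{MSE}(\hat f)\to\min\Big\{1,\ \frac{1-\sqrt\alpha}{(1-\sqrt\alpha)^2+\tau\alpha}\Big\}^2 .$$

For $q=\infty$ we have $\nu^2=2/\pi$, so $n_c\sim(2/\pi)^{k-2}sp^{k-1}/k!$ when $\ell=k$. For example, take the quadratic kernel and the noiseless target proportional to $x_1x_2+\dots+x_{s-1}x_s$. Ridgeless $\ell_\infty$ training asymptotically learns nothing from $0.49\,sp$ samples and everything from $0.51\,sp$ samples.

**Remark** (Comparison with the standard and augmented estimators). For $\ell=k$, the usual dimension argument [14] gives $\mathbb E\,\mathrm{MSE}\ge1-n/N\to1$ for standard kernel regression and for augmentation with isotropic noise. Indeed, each lies in a space of dimension at most $n$ determined by the inputs. Its risk is unchanged by a random signed permutation of the variables of $f^*$, and the permuted target has covariance $I/N$ on the span of the $x_A$ with $|A|=k$.

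For $\ell=1$ and $\sigma=0$, the standard ridgeless estimator is consistent. Its error vanishes on the sample and has RKHS norm $O(\sqrt p)$, so facts (F1) and (F3) below bound its $L^2$ norm by $O_P(\sqrt{p/n})$.

Thus the linear target shows the overfitting described in [1] in an extreme form, and regularization mitigates it. For the target of degree $k$, ridgeless adversarial training beats both other estimators, and the same regularization removes its whole advantage.

## 5. Conclusion

Under a small $\ell_q$ attack, a polynomial kernel machine pays a gradient cost $\kappa$ per unit of memorized residual. Balancing this cost against the gradient of the learned function gives its asymptotic test error. Our results do not cover the endpoints $n\asymp p^{k-1}$ and $n\asymp p^k$, attacks whose Euclidean radius stays bounded away from zero, or non-polynomial kernels. We expect different formulas in those cases.

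## 6. Proof

We use the following standard facts. Throughout, $\zeta_i$ are independent random signs.

**(F1)** On polynomials of bounded degree in independent Gaussian variables and signs, all $L^t$ norms with $1\le t<\infty$ are equivalent, uniformly in the dimension [15]. Hence the maximum of $p^{O(1)}$ such polynomials of norm at most $1$ has $L^2$ norm $O(p^\gamma)$ for every $\gamma>0$.

**(F2)** If $f=\sum c_JH_J$, then $\|\partial_jf\|^2=\sum J_jc_J^2$. Put $\Omega(f)=(\sum_j\|\partial_jf\|^r)^{1/r}$. By (F1) and the inequalities of Minkowski and Hölder,
$$c\,\Omega(f)\le R(f)\le\Omega(f)\le\sqrt k\,p^{1/r-1/2}\|f\|,\qquad f\in\mathcal P_k. \tag{6.1}$$

**(F3)** If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then for any class $U$,
$$\mathbb E\sup_{u\in U}|P_n\varphi(u)-\mathbb E\varphi(u)|\le2\,\mathbb E\sup_{u\in U}|P_n\zeta\varphi(u)|\le4\,\mathbb E\sup_{u\in U}|P_n\zeta u| .$$
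These are symmetrization and contraction [16]. We call the last expectation the *complexity* of $U$.

**(F4)** Identify $z$ in the $d$-th chaos with its symmetric tensor, scaled to have Frobenius norm $\|z\|$. Let $\theta(z)$ be the largest Schatten 4-norm of its $p^i\times p^{d-i}$ unfoldings, $1\le i<d$, with $\theta=0$ for $d=1$. This is a seminorm and $\theta(z)\le\|z\|$. The fourth moment theorems of Nualart–Peccati and Peccati–Tudor [17, Chapters 5–6] give two facts. First,
$$\theta(z)^4\le C(\mathbb Ez^4-3\|z\|^4).$$
Second, a sequence of pairs $(z,z')$ in the $d$-th chaos with convergent covariance and $\theta(z),\theta(z')\to0$ converges in law to a Gaussian vector.

**Memorizing polynomials.** Let $\Psi(\mathbf x)=(x_A)_{|A|=k}\in\mathbb R^N$, and let $\mathcal M$ be the span of these monomials. For a set $S$ of coordinates, let $\mathcal M(S^c)$ be the span of those with $A\cap S=\emptyset$. For $\rho\in\mathbb R^n$, define
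$$h_\rho=\frac1{\sqrt{nN}}\sum_i\rho_i\,\Psi(\mathbf x_i)^T\Psi(\cdot),\qquad z_j=\sqrt{p/k}\;\partial_jh_\rho,\qquad d_j=\theta(z_j)+\big|\|z_j\|-\|\rho\|_n\big| .$$
Let $G_{il}=\Psi(\mathbf x_i)^T\Psi(\mathbf x_l)/N$. Then $\frac1p\sum_j\|z_j\|^2=\|h_\rho\|^2=\rho^TG\rho/n$. By (F2), every $m\in\mathcal M$ satisfies
$$P_n[\rho m]=\sqrt{N/n}\,\langle h_\rho,m\rangle=\frac1{p\omega}\sum_j\langle z_j,\partial_jm\rangle. \tag{6.2}$$

### 6.1. Proof of Theorem 1

We first state four lemmas, which are proved in Section 6.2. Put $b=\eta/8$, and write $\mathcal L_0$ for $\mathcal L$ without its ridge term.

**Lemma 1** (Reduction to the gradient norm). *With probability tending to one, $\|G-I\|=o(1)$ and, uniformly over $f\in\mathcal P_k$,*
$$(1-o(1))\,\epsilon R(f)\le\mathcal L_0(f)^{1/2}\le\|y-f\|_n+(1+o(1))\,\epsilon R(f).$$
*Moreover, $0\le\|f\|_{\mathcal H}^2-\frac{p^k}{k!}\|f_{[k]}\|^2\le Cp^{k-1}\|f\|^2$.*

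**Lemma 2** (All bounded residuals give Gaussian gradients).
$$\mathbb E\sup_{|\rho|_\infty\le1}\Big(\theta(h_\rho)+\frac1p\sum_jd_j\Big)\le Cp^{-\eta/4}.$$

**Lemma 3** (Correlation with a nearly Gaussian polynomial). *For every $\gamma>0$ there is $C_\gamma$, independent of the dimension, such that all $z$ in the $(k-1)$-th chaos and all $v\in\mathcal P_{k-1}$ satisfy*
$$\nu\,|\langle z,v\rangle|\le\|z\|\,\|v\|_{L^r}+\big(\gamma\|z\|+C_\gamma\theta(z)\big)\|v\| .$$

**Lemma 4** (A class that cannot memorize). *Fix $L$. Let $\mathcal U_L$ consist of the $u\in\mathcal P_k$ such that $\|u\|\le L$, $\sum_j\|\partial_ju\|\le Lp\omega$, and $u\perp\mathcal M(S^c)$ for some $S$ with $|S|\le Lp^{1-b}$. The complexity of $\mathcal U_L$ tends to zero.*

Fix a truncation level $B\ge1$. We work on events of probability tending to one. By Markov's inequality, we may assume that the supremum in Lemma 2 is at most $p^{-\eta/5}$. Terms written $o(1)$ may depend on $B$, but constants $C$ do not.

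**Step 1: influential coordinates.** Suppose that $R(f)\le C\kappa$. By (6.1),
$$\sum_j\|\partial_jf\|\le p^{1/q}\,\Omega(f)\le Cp\omega. \tag{6.3}$$
Let $S=\{j:\|\partial_jf\|>p^b\omega\}$ and $g=\mathbb E[f\mid\mathbf x_S]$. Then (F2) and (6.3) give
$$|S|\le Cp^{1-b},\qquad\|f-g\|^2\le\sum_{j\notin S}\|\partial_jf\|^2\le Cp^{1+b}\omega^2=o(1). \tag{6.4}$$

**Step 2: upper bound.** The function $F$ is continuous and coercive, and $F(0)\le C$. So it has a minimizer $g_*$, with $\|g_*\|\le C$ and $R(g_*)\le C\kappa$. Apply Step 1 to $g_*$ to obtain a deterministic $S$ and $g$. Conditional Jensen and (6.4) give $F(g)\le\min F+o(1)$.

Let $\rho^0_i=y_i-g(\mathbf x_i)$, let $\tilde\rho=G^{-1}\rho^0$, and let $\rho$ be $\rho^0$ clipped to $[-B,B]$. Since $\mathbb E(y-g)^4\le C$, Chebyshev's inequality and Lemma 1 give
$$\|\tilde\rho\|_n=e(g)+o(1),\qquad\|\tilde\rho-\rho\|_n\le C/B+o(1).$$
Put $\tilde m=\sqrt{n/N}\,h_{\tilde\rho}$ and $m=\sqrt{n/N}\,h_\rho$. Then $g+\tilde m$ interpolates the data, and (6.1) gives $R(\tilde m-m)\le\kappa(C/B+o(1))$. Also $\nabla m=\omega(z_j)_j$. Writing $\bar\rho=\|\rho\|_n$, we claim that
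$$\big\|\,|\nabla m|_r/\kappa-\bar\rho\,\big\|=o(1). \tag{6.5}$$

To prove this, fix the sample. By Lemma 2, all but $o(p)$ indices have $d_j=o(1)$; call these good. The $p\times p^{k-1}$ unfolding of $h_\rho$ gives
$$p^{-2}\sum_{j,l}\langle z_j,z_l\rangle^2\le\theta(h_\rho)^4=o(1).$$
Hence all but $o(p^2)$ pairs of good indices have $\langle z_j,z_l\rangle=o(1)$. Apply (F4) and (F1) along subsequences on which $\bar\rho$ converges. Uniformly over these indices and pairs,
$$\mathbb E|z_j|^r=\nu^r\bar\rho^r+o(1),\qquad\operatorname{Cov}(|z_j|^r,|z_l|^r)=o(1).$$
The remaining pairs of good indices have bounded covariances. The indices that are not good contribute $o(1)$ to $\frac1p\sum_j\mathbb E|z_j|^r$, by Hölder's inequality and $r<2$. Therefore $\frac1p\sum_j|z_j|^r-\nu^r\bar\rho^r\to0$ in $L^1$. Finally,
$$\Big(\frac1p\sum_j|z_j|^r\Big)^{1/r}\le\Big(\frac1p\sum_jz_j^2\Big)^{1/2},$$
and the right side is bounded in $L^4$ by (F1). This proves (6.5).

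Because $\nabla g$ is supported on $S$,
$$|\nabla g+\nabla m|_r\le\big(|\nabla g|_r^r+|\nabla m|_r^r\big)^{1/r}+|\nabla_Sm|_r .$$
The last term has $L^2$ norm at most $\sqrt k\,|S|^{1/r-1/2}\|m\|=o(\kappa)$. Thus $R(g+\tilde m)^2/\kappa^2$ is at most the first term of $F(g)$ plus $C/B+o(1)$.

For the ridge term, let $\Pi$ be the projection onto $\mathcal M$. By (6.2),
$$\tau\frac Nn\|g_{[k]}+\tilde m\|^2=\tau\frac Nn\|g_{[k]}\|^2+\tau e(g)^2+2\tau P_n[\tilde\rho\,\Pi g]+o(1).$$
The cross term tends to zero, since $F(g)\le C$ implies $\mathbb E\,\tau^2\|\Pi g\|_n^2\le\tau^2\|g_{[k]}\|^2\le Cn/N$. Lemma 1 now yields
$$\frac{\mathcal L(\hat f)}{(\epsilon\kappa)^2}\le\frac{\mathcal L(g+\tilde m)}{(\epsilon\kappa)^2}\le\min F+C/B+o(1). \tag{6.6}$$

**Step 3: decomposition of the estimator.** We have $\epsilon\kappa\le C\bar\epsilon\sqrt{n/N}\to0$ and $\|y-\hat f\|_n^2\le\mathcal L(\hat f)$. So (6.6) and Lemma 1 imply $\|y-\hat f\|_n=o(1)$ and $R(\hat f)\le C\kappa$.

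Apply Step 1 to $\hat f$, and call the resulting set and function $S$ and $\hat g$. Write
$$\hat f=\hat g+m+u,$$
where $m$ now denotes the projection of $\hat f$ onto $\mathcal M(S^c)$. The three terms use disjoint sets of Hermite polynomials. Hence each satisfies the bound in (6.3), as does $\hat g+u$, and $\|m\|+\|u\|=o(1)$. For every $\rho$ with $|\rho|_\infty\le B$,
$$\frac1{p\omega}\sum_{j\notin S}d_j\|\partial_j\hat f\|\le Bp^{b-\eta/5}=o(1). \tag{6.7}$$

We next check that $\hat f$ is bounded in $L^2$. Take $\rho_i=\operatorname{sign}m(\mathbf x_i)$ in (6.2) and use $\|z_j\|\le1+d_j$. Then (6.3) and (6.7) give $P_n|m|\le C$, so $P_n|\hat f-m|\le C$. If $\|\hat f-m\|\ge1$, the function $v=(\hat f-m)/\|\hat f-m\|$ belongs to $\mathcal U_C$. Lemma 4, (F3) and (F1) give $P_n|v|\ge c$. Consequently $\|\hat f\|\le C$.

It follows that $\hat g$ and $u$ belong to $\mathcal U_C$, after enlarging $C$. From now on let $\rho_i$ be $y_i-\hat g(\mathbf x_i)$ clipped to $[-B,B]$, and let $\bar\rho=\|\rho\|_n$. Apply Lemma 4 and (F3) to $|u|$ and to $\min\{(y-\hat g)^2,B^2\}$. The shift by $y$ adds only $O(n^{-1/2})$ to the complexity. We obtain
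$$P_n|u|=o(1),\qquad\bar\rho\ge e(\hat g)-C/B-o(1),$$
and therefore
$$\bar\rho^2\le P_n[\rho(y-\hat g)]=P_n[\rho m]+o(1). \tag{6.8}$$

**Step 4: lower bound.** For $j\notin S$, let $z_j^0$ be $z_j$ with the variables in $S$ set to zero. Since $z_j$ is multilinear, this deletes rows and columns of its unfoldings, and increases neither its norm nor $\theta$.

Let $A\subset S^c\setminus\{j\}$ with $|A|=k-1$. Gaussian integration by parts shows that $\mathbb E[x_A\,\partial_j\hat f\mid\mathbf x_S]$ equals the constant $\partial_A\partial_j\hat f=\langle x_A,\partial_jm\rangle$. Hence, for every value of $\mathbf x_S$,
$$\mathbb E[z_j^0\,\partial_j\hat f\mid\mathbf x_S]=\langle z_j,\partial_jm\rangle .$$
Let $V_j\le W_j$ be the conditional $L^r$ and $L^2$ norms of $\partial_j\hat f$ given $\mathbf x_S$. Lemma 3, applied in the variables outside $S$, gives
$$\nu\langle z_j,\partial_jm\rangle\le\bar\rho\,V_j+(\gamma B+C'_\gamma d_j)\,W_j .$$
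Put $X=\kappa^{-1}(\sum_{j\notin S}V_j^r)^{1/r}$. By Hölder's inequality, $\sum_{j\notin S}V_j\le p^{1/q}\kappa X=\nu p\omega X$.

Now sum over $j\notin S$, and use (6.2), (6.3), (6.7), (6.8) and $\mathbb EW_j\le\|\partial_j\hat f\|$. This gives
$$\mathbb E(\bar\rho-X)_+^2\le\mathbb E(\bar\rho^2-\bar\rho X)_+\le CB\gamma+o(1).$$
Since $\gamma$ is arbitrary, the left side is $o(1)$.

For $j\in S$ we have $\mathbb E[|\partial_j\hat f|^r\mid\mathbf x_S]\ge|\partial_j\hat g|^r$. As $2/r\ge1$, conditional Jensen gives
$$\frac{R(\hat f)^2}{\kappa^2}\ge\mathbb E\Big(\frac{|\nabla\hat g|_r^r}{\kappa^r}+X^r\Big)^{2/r}\ge\mathbb E\Big(\frac{|\nabla\hat g|_r^r}{\kappa^r}+e(\hat g)^r\Big)^{2/r}-C/B-o(1).$$
The second inequality uses $\|(e(\hat g)-X)_+\|\le C/B+o(1)$, the triangle inequality in $L^2(\ell_r)$, and the boundedness of all the norms involved.

For the ridge term, (6.2) and Lemma 1 give $P_n[\rho m]\le(1+o(1))\bar\rho\sqrt{N/n}\,\|m\|$. By (6.8), $\sqrt{N/n}\,\|m\|\ge\bar\rho-o(1)$. Hence
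$$\frac1n\|\hat f\|_{\mathcal H}^2\ge\frac Nn\big(\|\hat g_{[k]}\|^2+\|m\|^2\big)\ge\frac Nn\|\hat g_{[k]}\|^2+e(\hat g)^2-C/B-o(1).$$
By Lemma 1, we conclude that
$$\mathcal L(\hat f)/(\epsilon\kappa)^2\ge F(\hat g)-C/B-o(1).$$
The function $\hat g$ does not depend on $B$, and $B$ is arbitrary. Together with (6.6), this proves part (a).

**Step 5: part (b).** Under either hypothesis, $v\mapsto(\sigma^2+|v|_2^2)^{r/2}$ is strictly convex on $\mathbb R^2$. Suppose that $\|g\|,\|g'\|\le C$ and $\|g-g'\|\ge\gamma$. Work in a plane containing $g-f^*$ and $g'-f^*$. By compactness, there is $c_\gamma>0$, independent of $p$, with
$$e\big(\tfrac{g+g'}2\big)^r+c_\gamma\le\tfrac12\big(e(g)^r+e(g')^r\big).$$
The function $t^{2/r}$ is increasing, convex and superadditive on $[0,\infty)$. Therefore
$$F\big(\tfrac{g+g'}2\big)+c_\gamma^{2/r}\le\tfrac12\big(F(g)+F(g')\big).$$
This gives uniqueness, and with part (a) it gives $\|\hat g-g_*\|\to0$. ∎

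### 6.2. Proofs of the lemmas

**Proof of Lemma 1.** We use two bounds for independent isotropic vectors $Y_1,\dots,Y_n\in\mathbb R^D$ [18, Theorems 5.48 and 5.62]:

- $\mathbb E\|\frac1n\sum_iY_iY_i^T-I\|\le\max(t,t^2)$, where $t^2=C\,n^{-1}\log n\;\mathbb E\max_i|Y_i|_2^2$.
- If $|Y_i|_2^2=D\ge n$ and $\Gamma_{il}=Y_i^TY_l/D$, then $\mathbb E\|\Gamma-I\|\le C\big(\log n\;\mathbb E\max_i\sum_{l\ne i}\Gamma_{il}^2\big)^{1/2}$.

Apply the first to the Hermite basis of $\mathcal P_{k-1}$. By (F1) and (A2),
$$\|v\|_n=(1+o(1))\|v\|\quad\text{uniformly on }\mathcal P_{k-1}. \tag{6.9}$$

Only a fraction $O(1/p)$ of the pairs of $k$-sets intersect, so $\operatorname{Var}(|\Psi|_2^2/N)\le C/p$. By (F1), $\max_i|G_{ii}-1|\le p^{-1/4}$ outside an event whose probability is smaller than every power of $1/p$. The vectors $\Psi(\mathbf x_i)/\sqrt{G_{ii}}$ are isotropic, by symmetry under signed permutations. Since $\mathbb EG_{il}^2=1/N$ for $i\ne l$, the second bound and (F1) give $\|G-I\|\to0$.

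Next we show that $R_n(f)=(1+o(1))R(f)$ uniformly. Normalize $\Omega(f)=1$. Then $|\nabla f|_r^r=\sum_j\pi_j|v_j|^r$, for a probability vector $\pi$ and unit vectors $v_j\in\mathcal P_{k-1}$. The unit ball of $\mathcal P_{k-1}$ has complexity at most $(\dim\mathcal P_{k-1}/n)^{1/2}\to0$, and taking convex hulls does not change complexity. So for fixed $B$, two applications of (F3) give a uniform law of large numbers for
$$\Big(\sum_j\pi_j\min\{|v_j|,B\}^r\Big)^{2/r}.$$
By Minkowski's inequality, this truncation changes $R_n(f)$ by at most $\max_j\|(|v_j|-B)_+\|_n$, and similarly for $R(f)$. Now $(|v|-B)_+^2\le v^2-\min\{v^2,B^2\}$. For unit $v$ the right side has mean at most $C/B^2$. By (6.9) and (F3), its sample mean is at most $C/B^2+o(1)$, uniformly in $v$. Letting $B\to\infty$ proves the claim, since $R(f)\ge c$.

For $|\delta|_q\le\epsilon$ we have $|\delta|_2\le\bar\epsilon$. Taylor expansion of each $\partial_jf$ gives
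$$|f(\mathbf x+\delta)-f(\mathbf x)-\delta^T\nabla f(\mathbf x)|\le\epsilon\,|(w_j(\mathbf x))_j|_r,\qquad w_j=\sum_{i=1}^{k-1}\bar\epsilon^{\,i}\,|\nabla^i\partial_jf|_2 ,$$
where $|\cdot|_2$ is the Frobenius norm of a tensor. By (6.9) and (F2), $\|w_j\|_n\le C\bar\epsilon\|\partial_jf\|$. The remainder therefore has empirical norm at most $C\epsilon\bar\epsilon\,\Omega(f)=o(1)\,\epsilon R(f)$. The bounds on $\mathcal L_0$ follow from
$$\max_{|\delta|_q\le\epsilon}|y-f(\mathbf x)-\delta^T\nabla f(\mathbf x)|=|y-f(\mathbf x)|+\epsilon|\nabla f(\mathbf x)|_r .$$

Finally, define $[\sum c_J\mathbf x^J]^2=\sum J!\,c_J^2$, and let $f_d$ be the homogeneous part of $f$ of degree $d$. Expanding $K$ gives
$$\|f\|_{\mathcal H}^2=\sum_d\frac{p^d}{a_d\,d!}[f_d]^2,\qquad[f_k]=\|f_{[k]}\| .$$
The Hermite expansion can be written as $f=e^{-\Delta/2}\tilde f$ with $[\tilde f]=\|f\|$, where $\Delta$ is the Laplacian. On $\mathcal P_k$ we have $[\Delta v]^2\le p\sum_j[\partial_j^2v]^2\le k^2p\,[v]^2$. Hence $[f_d]^2\le Cp^{\lfloor(k-d)/2\rfloor}\|f\|^2$, and the terms with $d<k$ total at most $Cp^{k-1}\|f\|^2$. ∎

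**Proof of Lemma 2.** All suprema over $\rho$ are over $|\rho|_\infty\le1$. For $I\subset\{1,\dots,n\}$, let $h^I_\rho$ be $h_\rho$ with its sum restricted to $I$. If $\mathsf N$ is a seminorm on $\mathcal M$ with $\mathsf N\le\Lambda\|\cdot\|$, then
$$\mathbb E\sup_\rho\mathsf N(h^I_\rho)\le\Lambda\sqrt{n/N}+4\,\mathbb E\,\mathsf N(h^I_\zeta). \tag{6.10}$$
Indeed, write $\mathsf N=\sup_{u\in U}|\langle\cdot,u\rangle|$ with $\|u\|\le\Lambda$ on $U\subset\mathcal M$. The supremum on the left equals $\sup_U(nN)^{-1/2}\sum_{i\in I}|u(\mathbf x_i)|$, and (F3) applies.

*The terms involving $\theta$.* Apply (6.10) to $\mathsf N(h)=\theta(h)+\frac1p\sum_j\theta(\sqrt{p/k}\,\partial_jh)$, with $\Lambda=2$. Given a new input $\mathbf x$, the value $h_\zeta(\mathbf x)$ is a normalized sum of $n$ i.i.d. symmetric terms of variance $|\Psi(\mathbf x)|_2^2/N$. Averaging over all variables,
$$\mathbb E\,h_\zeta(\mathbf x)^4\le3\,\mathbb E(|\Psi|_2^2/N)^2+C/n\le3+C/p,\qquad\mathbb E\|h_\zeta\|^4\ge1 .$$
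So (F4) gives $\mathbb E\,\theta(h_\zeta)^4\le C/p$.

Let $\Psi_j$ list the $M=\binom{p-1}{k-1}$ multilinear monomials of degree $k-1$ that omit $x_j$. Then
$$z_j=(nM)^{-1/2}\sum_i\rho_i\,x_{ij}\,\Psi_j(\mathbf x_i)^T\Psi_j(\cdot),$$
and the same calculation gives $\mathbb E\,\theta(z_j)^4\le C/p$ when $\rho=\zeta$. The terms involving $\theta$ thus contribute at most $C(p^{-\eta/2}+p^{-1/4})$.

*The norms of the $z_j$.* For $t\in[-1,1]^p$, let $D_t$ multiply $x_A$ by $\frac1k\sum_{j\in A}t_j$. Then $\|D_t\|\le1$, and
$$\frac1p\sum_j\big|\|z_j\|^2-\|\rho\|_n^2\big|=\sup_t\Big(\langle h_\rho,D_th_\rho\rangle-\|\rho\|_n^2\,\frac1p\sum_jt_j\Big). \tag{6.11}$$
Expand the inner product over pairs of samples. The diagonal terms, together with the subtracted term, are bounded by $\sup_tP_n|\frac1p\sum_jt_jQ_j|$, where
$$Q_j=x_j^2\,|\Psi_j|_2^2/M-1=(x_j^2-1)+x_j^2\big(|\Psi_j|_2^2/M-1\big).$$
The variables $x_j^2-1$ are independent and centered, and the last summand has norm $O(p^{-1/2})$. So $\mathbb E|\frac1p\sum_jt_jQ_j|\le Cp^{-1/2}$ for each $t$. The class of functions $\frac1p\sum_jt_jQ_j$ has complexity $\frac1p\sum_j\mathbb E|P_n\zeta Q_j|\le Cn^{-1/2}$. By (F3), the diagonal contributes at most $Cp^{-1/2}$ in expectation.

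The off-diagonal sum is four times the average of $\langle h^I_\rho,D_th^{I^c}_\rho\rangle$ over a uniformly random subset $I$. Fix $I$, and allow different vectors $\rho,\rho'$ in the two factors. We apply (6.10) twice.

First condition on the samples in $I^c$, and use the seminorm $\sup_{t,\rho'}|\langle\cdot,D_th^{I^c}_{\rho'}\rangle|$. Here $\Lambda=\sup_{\rho'}\|h^{I^c}_{\rho'}\|$, and $\mathbb E\Lambda\le5$ by (6.10) itself. Then condition on the samples and signs in $I$, and use the seminorm $\sup_t|\langle h^I_\zeta,D_t\,\cdot\rangle|$, with $\Lambda=\|h^I_\zeta\|$. The result is
$$\mathbb E\sup_{t,\rho,\rho'}|\langle h^I_\rho,D_th^{I^c}_{\rho'}\rangle|\le9\sqrt{n/N}+\frac{16}p\sum_j\mathbb E|\langle z_j^I,z_j^{I^c}\rangle| ,$$
where $z_j^I=\sqrt{p/k}\,\partial_jh^I_\zeta$. The vectors $z_j^I$ and $z_j^{I^c}$ are independent, lie in a space of dimension $M$, and have covariance at most $M^{-1}$ times the identity. Each expectation on the right is therefore at most $M^{-1/2}\le Cp^{-1/2}$.

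Thus the supremum of (6.11) over $\rho$ has mean at most $Cp^{-\eta/2}$. The inequality $|a-a'|^2\le|a^2-a'^2|$ for $a,a'\ge0$ and Cauchy–Schwarz finish the proof. ∎

**Proof of Lemma 3.** We use Gaussian integration by parts, as in the Malliavin–Stein method [17]. Normalize $\|z\|=\|v\|=1$. If the lemma fails, there is a sequence with $\theta(z)\to0$ and
$$\nu|\langle z,v\rangle|>\|v\|_{L^r}+\gamma .$$
By (F4), $z$ converges in law to $Z$. By duality and approximation, choose a smooth odd $\psi$, with $\psi$ and $\psi'$ bounded, such that
$$\|\psi(Z)\|_{L^q}\le1,\qquad\mathbb E\psi'(Z)=\mathbb E[Z\psi(Z)]\ge\nu-\gamma/2 .$$

For $1\le i\le k-1$, integration by parts gives
$$\mathbb E[\psi(z)v_{[i]}]=\mathbb E\big[\psi'(z)\,i^{-1}\nabla z^T\nabla v_{[i]}\big].$$
The variable $i^{-1}\nabla z^T\nabla v_{[i]}$ has mean $\langle z,v_{[i]}\rangle$. By the product formula [17, Chapter 2], its nonconstant chaos components are bounded multiples of the symmetrized contractions of $z$ with $v_{[i]}$ along $l$ indices, where $1\le l\le\min\{i,k-2\}$. Each contraction is a product of two unfoldings, and so has norm at most $\theta(z)\|v\|$. The variance therefore tends to zero.

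Since also $\mathbb E\psi(z)\to0$, summing over $i$ gives
$$\mathbb E[\psi(z)v]=\mathbb E\psi'(Z)\,\langle z,v\rangle+o(1).$$
By Hölder's inequality, the left side is at most $\|v\|_{L^r}+o(1)$ in absolute value. This is a contradiction. ∎

**Proof of Lemma 4.** Let $u=\sum c_JH_J\in\mathcal U_L$, with associated set $S$. Assign each $J\ne0$ that occurs in $u$ to a coordinate $j$ with $J_j\ge1$, as follows.

- If $|J|<k$, choose any such coordinate.
- If $|J|=k$ and some $J_j\ge2$, choose that coordinate.
- Otherwise $J$ is a $k$-set meeting $S$. Since $k\ge2$, we can choose $j\in J$ so that $J\setminus\{j\}$ still meets $S$.

Each coordinate receives at most $C(1+|S|)p^{k-2}\le Cp^{k-1-b}$ indices. By (F2), their coefficients have Euclidean norm at most $\|\partial_ju\|$. Hence
$$\sum_J|c_J|\le L+Cp^{(k-1-b)/2}\,p\omega\le C\sqrt n\,p^{-b/2}.$$
By (F1), $\mathbb E\max_{|J|\le k}|P_n\zeta H_J|\le Cp^{b/4}/\sqrt n$. The complexity is therefore at most $Cp^{-b/4}$. ∎

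### 6.3. Proofs for the special cases

**Proof of Theorem 2.** By Theorem 1(a), $R(\hat g)\le C\kappa$, and $e(\hat g)^2\le F(\hat g)\le F(g)+o(1)$ for every $g$.

If $\kappa\to0$, the Gaussian Poincaré inequality gives $\|\hat g-\mathbb E\hat g\|\le R(\hat g)\to0$. Taking $g=\mathbb Ey$ gives $e(\hat g)^2\le\operatorname{Var}y+o(1)$, and so $\mathbb E\hat g-\mathbb Ey\to0$.

If $R(f^*)/\kappa\to0$, taking $g=f^*$ gives $e(\hat g)^2\le\sigma^2+o(1)$. In both cases the claim follows from $\|\hat f-\hat g\|\to0$. ∎

**Proof of Theorem 3.** First let $\ell=k$ and $\tau>0$. Since $F(\hat g)$ is bounded, $\|\hat g_{[k]}\|\to0$. Hence $e(\hat g)^2=\sigma^2+1+\|\hat g\|^2+o(1)$. But
$$(1+\tau)e(\hat g)^2\le F(0)+o(1)=(1+\tau)(\sigma^2+1)+o(1).$$
Thus $\|\hat g\|\to0$ and $\mathrm{MSE}(\hat f)\to1$.

In the remaining cases $\tau f^*_{[k]}=0$. For $g\in\mathcal P_k$, put $c_t=\langle g,x_{A_t}\rangle$, $\beta=\langle g,f^*\rangle$ and $w=\|g-\beta f^*\|$. For $j\in A_t$,
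$$\|\partial_jg\|_{L^r}\ge\nu^{\ell-1}|c_t| .$$
For $\ell=1$ this holds because $\mathbb E\,\partial_jg=c_t$. For $\ell=k$, take the part of $\partial_jg$ that is odd in each variable of $A_t\setminus\{j\}$. This operation is a contraction in $L^r$. Since $\partial_jg$ has degree at most $k-1$, its result is $c_tx_{A_t\setminus\{j\}}$.

Summing over $j$ and using Hölder's inequality, we get
$$\mathbb E|\nabla g|_r^r\ge|\beta|^r\,\mathbb E|\nabla f^*|_r^r,\qquad\big(\mathbb E|\nabla f^*|_r^r\big)^{2/r}=\ell\,\nu^{2\ell-2}s^{1-2/q}=\kappa^2\,\frac{n_c}n .$$
By Jensen's inequality, uniformly for bounded $\|g\|$,
$$F(g)\ge\Phi(\beta,w)-o(1),$$
where, with $E=\sigma^2+(1-\beta)^2+w^2$,
$$\Phi(\beta,w)=\big(\alpha^{-r/2}|\beta|^r+E^{r/2}\big)^{2/r}+\tau E .$$
The blocks are independent and $s\to\infty$, so $|\nabla f^*|_r^r/\mathbb E|\nabla f^*|_r^r\to1$ in $L^2$. Thus $F(\beta f^*)\to\Phi(\beta,0)$ for each $\beta$.

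The function $\Phi$ is continuous and strictly increasing in $w\ge0$. So if $\Phi(\cdot,0)$ has a unique minimizer $\beta_*$, Theorem 1(a) gives $\|\hat f-\beta_*f^*\|\to0$ and $\mathrm{MSE}(\hat f)\to(1-\beta_*)^2$. Every minimizer lies in $[0,1]$, and it remains to compute it.

- If $r>1$ and $\sigma=\tau=0$, we minimize $\alpha^{-r/2}\beta^r+(1-\beta)^r$. This gives $\beta_*/(1-\beta_*)=\alpha^{q/2}$.
- If $r=1$ and $\tau=0$, we minimize $\beta/\sqrt\alpha+\sqrt{\sigma^2+(1-\beta)^2}$. This gives $\beta_*=0$ for $\alpha<1+\sigma^2$, and $(1-\beta_*)^2=\sigma^2/(\alpha-1)$ for $\alpha>1+\sigma^2$.
- If $r=1$, $\sigma=0$ and $\alpha<1$, we minimize $(\beta/\sqrt\alpha+1-\beta)^2+\tau(1-\beta)^2$. This gives $1-\beta_*=\min\{1,(1-\sqrt\alpha)/((1-\sqrt\alpha)^2+\tau\alpha)\}$.

In each case the minimizer is unique. ∎

## References

[1] T. Zhang and K. Li, Understanding overfitting in adversarial training via kernel regression, arXiv:2304.06326, 2023.

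[2] C. M. Bishop, Training with noise is equivalent to Tikhonov regularization, *Neural Computation*, 1995.

[3] C.-J. Simon-Gabriel, Y. Ollivier, L. Bottou, B. Schölkopf and D. Lopez-Paz, First-order adversarial vulnerability of neural networks and input dimension, *ICML*, 2019.

[4] R. K. Yadav, T. Ghosh, S. Ahir, P. Pandit and A. Bhagoji, Adversarial robustness of kernel machines: a comprehensive analysis, arXiv:2611.07474, 2026.

[5] A. H. Ribeiro, D. Vävinggren, D. Zachariah, T. B. Schön and F. Bach, Kernel learning with adversarial features: numerical efficiency and adaptive regularization, arXiv:2510.20883, 2025.

[6] A. H. Ribeiro, D. Zachariah, F. Bach and T. B. Schön, Regularization properties of adversarially-trained linear regression, *NeurIPS*, 2023.

[7] K. Donhauser, N. Ruggeri, S. Stojanovic and F. Yang, Fast rates for noisy interpolation require rethinking the effects of inductive bias, *ICML*, 2022.

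[8] A. Javanmard, M. Soltanolkotabi and H. Hassani, Precise tradeoffs in adversarial training for linear regression, *COLT*, 2020.

[9] H. Hassani and A. Javanmard, The curse of overparametrization in adversarial training: precise analysis of robust generalization for random features regression, *Annals of Statistics*, 2024.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Linearized two-layers neural networks in high dimension, *Annals of Statistics*, 2021.

[11] P. L. Bartlett, A. Montanari and A. Rakhlin, Deep learning: a statistical viewpoint, *Acta Numerica*, 2021.

[12] L. Rosasco, S. Villa, S. Mosci, M. Santoro and A. Verri, Nonparametric sparsity and regularization, *JMLR*, 2013.

[13] L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel, Iteratively reweighted kernel machines efficiently learn sparse functions, arXiv:2505.08277, 2025.

[14] D. Hsu, Dimension lower bounds for linear approaches to function approximation, note, 2021.

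[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9 and 11.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991, Lemma 6.3 and Theorem 4.12.

[17] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[18] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
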